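# Deterministic POMDPs of Polynomial Diameter: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of Bonet's theorem that policy existence is NP-complete for Deterministic POMDPs of polynomial diameter. Hardness follows by reading a CNF formula as a belief state and substitution as an action. Inclusion follows from one induction on the size of a belief, which also gives a tight bound on the size of policies. The proof covers unobservable and general models under both cost criteria.

## 1 Introduction

In a Deterministic POMDP (DET-POMDP), an agent must reach a goal from an unknown initial state, using actions and observations that involve no chance. The number of states that the agent considers possible can therefore never grow. It may, however, stay constant for a very long time.

Littman [7] showed that policy existence for these models is PSPACE-complete in general and NP-complete for polynomial horizons. Bonet [1] replaced the bound on the horizon with a structural condition. A model has *polynomial diameter* if any change of belief that preserves the number of possible states can be made in polynomially many steps. His main result [1, Theorem 4 and Corollary 5] is that deciding the existence of a policy of finite cost is NP-complete for such models, even without observations.

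The known proof of inclusion bounds a policy in two dimensions. Its depth is bounded by cutting paths into chunks, and its width by an induction over anti-chains. A width bound also underlies Littman's result and its recent extension to multiple environments [2]. The known proof of hardness uses a grid with one state for each variable–clause pair, which forces the variables to be assigned one at a time. Similar grids are used for unobservable MDPs [8] and for synchronizing automata [4, 9].

We show that neither construction is needed. A single induction counts all the nodes of a policy at once. For hardness, the clauses themselves serve as states, and consistency needs no enforcing because a variable disappears when it is assigned. From [1] we keep two ideas, inequality (1) below and the use of the diameter to take shortcuts, but we assume none of its results. The only result that the main proof cites is the NP-hardness of satisfiability with at most three literals per clause [6].

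Sect. 2 illustrates the two arguments. Sect. 3 defines the model and proves the size bound. Sect. 4 proves the theorem and adds two side results, and Sect. 5 compares the proofs.

## 2 Examples

**Simplifying a Formula.** The hidden state is one of the clauses $x\vee y$ and $\bar x\vee\bar y$, and the agent must make it true without learning which one it is. Setting $x$ to true leaves the possibilities $\top$ and $\bar y$. Setting $x$ to false afterwards has no effect, since $x$ no longer occurs. Setting $y$ to false leaves only $\top$.

**Descending a Tree.** The agent is carried from the root of a binary tree toward one of $k$ leaves. It sees its position but not its destination. The possible destinations split at $k-1$ forks, which cut the tree into $2k-1$ stretches on which nothing is learned. Theorem 2 shows that this is the worst case.

## 3 Model and Variants

A DET-POMDP consists of:

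– finite sets $S$, $A$ and $O$ of states, actions and observations,

– a set $A_i\subseteq A$ of applicable actions for each state $i$,

– a next state $f(i,a)$ and a cost $c(i,a)$ for each $a\in A_i$,

– an observation $o(j,a)$, received when action $a$ leads into state $j$,

– a set $T\subseteq S$ of targets and an initial belief $b_0$.

Targets are absorbing and cost-free, and all other costs are positive. A belief is a nonempty set of states under the worst-case criterion (**minmax**), and a distribution on states under the expected-cost criterion (**minexp**). In both cases $\mathrm{sup}(b)$ denotes the set of states possible at $b$, and the *size* $|b|$ is their number. We call $b$ a target belief if $\mathrm{sup}(b)\subseteq T$. The model is *unobservable* if $|O|=1$.

### 3.1 Belief Dynamics and Diameter

An action is applicable at $b$ if it is applicable throughout $\mathrm{sup}(b)$. It has one *successor* for each observation that can occur, obtained by mapping $b$ through $f$ and conditioning on that observation. The supports of the successors $b_1,\dots,b_r$ partition the image of $\mathrm{sup}(b)$, so

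$$|b_1|+\dots+|b_r|\le |b|. \tag{1}$$

In particular, sizes never increase, and a successor as large as $b$ is the only successor under that action.

Let $R^*(b)$ be the set of beliefs of size $|b|$ reachable from $b$, including $b$ itself. The model has *diameter* at most $D$ if, for every $b$ reachable from $b_0$, each member of $R^*(b)$ can be reached from $b$ with at most $D$ actions. By (1), none of these actions branches.

### 3.2 Policies and Plans

A policy $\pi$ chooses an applicable action at each non-target belief to which it can lead from $b_0$. Its graph $G_\pi$ joins each such belief to its successors. This graph is finite, since a reachable belief is determined by the partial map that takes each initial state not yet ruled out to the current state (an observation of Littman [7]). Under either criterion, the cost of $\pi$ is defined to be infinite when $G_\pi$ has a cycle, and it is finite otherwise.

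A *plan* for $b$ is a finite tree of beliefs with root $b$. Its leaves are target beliefs, and the children of each inner node are its successors under one applicable action. Let $N(b)$ be the least number of nodes in a plan for $b$, or $\infty$ if there is none.

**Lemma 1.** *There is a policy of finite cost iff $b_0$ has a plan.*

*Proof.* An acyclic $G_\pi$ unfolds into a plan. Conversely, at each non-target belief that has a plan, choose the first action of a smallest one. Then $N$ decreases along every edge of $G_\pi$, so there is no cycle. □

Applicability, being a target, and the supports of the successors depend only on the support of a belief. Hence plans for $b$ correspond node by node to plans for the set $\mathrm{sup}(b)$.

### 3.3 Plan Sizes

**Theorem 2.** *In a model of diameter at most $D$, every reachable belief $b$ that has a plan satisfies*

$$N(b)\le (D+1)(2|b|-1).$$

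*Proof.* We use induction on $k=|b|$. Choose $e\in R^*(b)$ with $N(e)$ least, so that $N(e)\le N(b)<\infty$. At most $D$ actions lead from $b$ to $e$ without branching, and thus $N(b)\le D+N(e)$. If $e$ is a target belief, then $N(e)=1$ and we are done.

Otherwise, let $e_1,\dots,e_r$ be the children of the root in a smallest plan for $e$. Since $N(e_j)<N(e)$, no $e_j$ lies in $R^*(b)$, which means that $|e_j|<k$. Moreover $\sum_j(2|e_j|-1)\le 2k-2$: for $r=1$ this follows from $|e_1|<k$, and for $r\ge2$ from (1). By induction,

$$N(b)\le D+1+\sum_j N(e_j)\le (D+1)(2k-1). \qquad\square$$

The bound is attained for all $k\ge1$ and $D\ge0$. Take a full binary tree with $k$ leaves and stretch each node into a path of $D+1$ nodes. In the second example of Sect. 2, played on this tree, a state is a position together with a leaf at or below it, and the targets are the states positioned at leaves. The diameter is $D$, and every plan contains all $(D+1)(2k-1)$ positions.

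## 4 Complexity

As in [1], models are *flat*: they are given by explicit tables, with numbers in binary. The decision problem is the following.

PEF: Given a flat model, decide whether some policy has finite cost.

Polynomial diameter is a promise that the diameter of the input is at most $p(|S|,|A|)$, for a fixed polynomial $p$.

**Theorem 3** (Bonet [1]). *For models of polynomial diameter, PEF is NP-complete. This holds for unobservable and for general models, under both minmax and minexp.*

*Proof.* For inclusion, guess a tree with at most $(p(|S|,|A|)+1)(2|S|-1)$ nodes, labeled with sets of states and actions. Check node by node that it is a plan for $\mathrm{sup}(b_0)$. This takes polynomial time, and by Lemma 1 and Theorem 2 some guess succeeds iff there is a policy of finite cost.

For hardness, let $\phi$ be a set of $m\ge1$ clauses over $n$ variables, each clause being a set of at most three literals. The states are the subsets of these clauses and one target $\top$, so there are at most $8m+1$ of them. The initial belief is $\phi$ itself, or the uniform distribution on it. The actions are the $2n$ literals. They are always applicable and act by substitution:

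$$f(C,\ell)=\begin{cases}\top & \text{if } \ell\in C,\\ C\setminus\{\bar\ell\} & \text{otherwise.}\end{cases}$$

There is a single observation, and every action costs 1 outside $\top$.

Applying a literal removes its variable from the current state for good, so later literals on that variable do nothing. Every action sequence therefore has the same effect on all states as one that uses each variable at most once, that is, a partial assignment. In particular, the diameter is at most $n$. A partial assignment takes a clause to $\top$ exactly when it satisfies that clause. Hence $b_0$ has a plan iff $\phi$ is satisfiable. □

Substitution is the simplification step of the Davis–Logemann–Loveland procedure [3]. The closest reduction that we know is Ryzhikov's encoding of independent sets for a different problem [9, Theorem 3], in which the first relevant letter also decides the fate of a state.

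The reduction can even be given diameter 0. Add the clause $\{x,\bar x\}$ to $\phi$ for each variable $x$, and add $\top$ to the initial belief. A literal on a fresh variable then merges that clause with $\top$, while any other literal does nothing, so $R^*(b)=\{b\}$ for every reachable $b$. Thus hardness holds for every bound $p\ge0$.

The proof of the main theorem is complete. The next two subsections concern other statements of [1].

### 4.1 Optimal Policies and Their Size

The inclusion in [1] is derived from the statement that models of polynomial diameter have *optimal* policies of polynomial size [1, Theorem 3]. That statement fails for costs written in binary. The failure is harmless for PEF, which does not depend on the values of the costs, but it explains why Theorem 2 concerns smallest plans.

**Theorem 4.** *For each $m\ge2$ there is an unobservable model with $2m+1$ states, $2m+1$ actions, costs of at most $m+1$ bits and diameter at most $m$, whose optimal policy visits $2^m$ non-target beliefs.*

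*Proof.* The states are a target $t$ and the pairs $(j,v)$ with $1\le j\le m$ and $v\in\{0,1\}$. Identify a string $x\in\{0,1\}^m$ with the (uniform) belief on $\{(j,x_j):1\le j\le m\}$, and start from the zero string. Outside $t$, the actions are:

– $\mathit{inc}_j$, of cost 1, which flips bits $1,\dots,j$ and is applicable except at $(j,1)$ and at the states $(i,0)$ with $i<j$;

– $\mathit{flip}_j$, of cost $2^m$, which flips bit $j$ and is always applicable;

– $\mathit{stop}$, of cost 1, which leads to $t$ and is applicable only at the states $(j,1)$.

The reachable beliefs are the strings and $\{t\}$, so the flips make the diameter at most $m$. At each string exactly one other action is applicable. It adds one to the binary counter, or stops if all bits are 1. The policy without flips thus visits every string and costs $2^m$, while a policy that uses a flip costs more. □

Deleting the flips leaves a model in which every policy of finite cost has exponential size. This gives [1, Theorem 7] without the Prime Number Theorem. Counters of this kind are standard in the study of synchronizing automata; see, e.g., [10].

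### 4.2 Permutation Groups

Theorem 2 also yields [1, Theorem 8], whose proof is sketched there only for unobservable models. A permutation that fixes every target cannot move any other state into $T$, so here we allow targets that are not absorbing. Lemma 1 and Theorem 2 did not use that assumption. We use the fact that membership in a permutation group given by generators can be decided in polynomial time [5].

**Theorem 5.** *PEF is in NP for general models whose actions are permutations of $S$ applicable at every state.*

*Proof.* We may take beliefs to be sets. Let $G$ be the group generated by the actions of the model $M$. Form $M'$ by adding each $g\in G$ as a new action that is always applicable and has a constant observation. Every member of $R^*(b)$ has the form $g(b)$ with $g\in G$, so $M'$ has diameter at most 1.

A plan in $M$ is a plan in $M'$. Conversely, if $b$ has a plan in $M'$, then every nonempty subset of $b$ has one in $M$, by induction on the plan. This is clear at a leaf. Otherwise, execute the root action if it is old. If it is a new action $g$, execute a fixed sequence of old actions with product $g$, regardless of the observations. Each resulting belief is a subset of a child of the root, so the induction hypothesis applies.

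By Theorem 2, it suffices to guess a plan in $M'$ with at most $4|S|-2$ nodes, writing each new action as a permutation. We check the plan node by node and test these permutations for membership in $G$. □

## 5 Discussion

We have proved NP-completeness for DET-POMDPs of polynomial diameter with one induction and one substitution rule. Choosing the belief of a given size that has the smallest plan replaces the chunk decomposition, the anti-chain bound and the appeal to optimal policies. It also treats unobservable and general models together. The resulting bound is tight and, for fixed $D$, linear in $|b_0|$, whereas multiplying depth by width gives a quadratic one.

The reduction needs no ordering of the variables and no layers. It uses $O(m)$ states instead of $nm+2$, and one observation establishes both its correctness and its diameter. Like the reduction in [1], it uses one action per literal. When only two actions are allowed, the grid of [4, 9] is still the appropriate construction.
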